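# On the Computational Value of Extra Preview for Safety Control of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preview of a disturbance enlarges the set of states from which a system can be kept safe, but every previewed sample adds coordinates to the space in which this set is computed. We ask whether this growth is a real obstacle for stabilizable linear systems with polytopic constraints and a fixed state dimension. First, we show that slightly more preview removes it. For any fixed $\delta>0$, we compute a controlled invariant set for preview time $\lceil(1+\delta)p\rceil$ that contains the maximal one for preview time $p$ and constraints tightened by $\varepsilon$. The running time is polynomial in $p$, in the bit length of the data, and in a normalized $1/\varepsilon$. The algorithm rests on an exact description of a block version of the problem by terminal inequalities, which are imposed one at a time and need not have a common solution. Then we show that the extra preview is needed. Without it the problem is NP-hard, already for a nine-dimensional system in Brunovsky canonical form. Under the exponential time hypothesis, the degree $2^{O(1/\delta)}$ of our polynomial cannot be reduced to $2^{o(1/\delta)}$.

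## I. Introduction

A controller with preview sees the next $p$ values of the disturbance before it acts. The curvature of the road ahead of a vehicle is a typical example. Suppose the task is to satisfy state and input constraints forever. Then everything such a controller can achieve is encoded in $C_{max,p}$, the maximal controlled invariant set of the system whose state is augmented with the previewed values.

Liu and Ozay [1] studied how this set depends on $p$. They gave inner and outer bounds, and a closed form for systems in Brunovsky canonical form with hyperbox safe sets. They also identified the central difficulty: the dimension of the augmented system grows with $p$, so the choice of a preview time becomes a compromise between safety and computation. Their subsequent work [2] avoids computing $C_{max,p}$ and shows instead that its projection onto the state space converges exponentially under interiority assumptions. The projection lists the states that are safe for *some* preview, and does not by itself give a controller.

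An exact reduction of dimension is known when the preview is no longer than an input delay [3]. General approximation algorithms [4] can be applied to the augmented system, but have no running time bound polynomial in $p$. Implicit representations [5], [6] scale better, but we know of no guarantee that one of polynomial size comes close to $C_{max,p}$. On the negative side, verifying invariance is coNP-complete when the state dimension is part of the input [7]. This does not tell us what happens when the plant has few states and only the preview is long.

The closest idea comes from reactive synthesis, where games with lookahead are solved by cutting the input into blocks [8], [9]. Zimmermann [10] used blocks to approximate the minimal lookahead within a factor of two, in time exponential in the number of automaton states. Applied to a grid of mesh $\varepsilon$ in $\mathbb R^n$, that bound is exponential in $\varepsilon^{-n}$. We borrow the block game, and use convexity to replace the exponential by a polynomial and the factor two by $1+\delta$.

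Our contributions, for linear systems whose disturbance is previewed exactly, are the following.

(i) For compact convex constraints, we describe the solution of the block game exactly by one function whose number of arguments does not depend on the block length (Theorem 1).

(ii) For stabilizable systems with polytopic constraints, and for fixed $n$ and $\delta>0$, we give a polynomial-time algorithm whose output is controlled invariant and contains $C_{max,p}$ for the $\varepsilon$-tightened constraints. It uses $\lceil(1+\delta)p\rceil$ steps of preview (Theorem 2). It also selects a nearly minimal preview time (Corollary 1).

(iii) In dimension nine, we prove that $\delta=0$ is NP-hard and that, under the exponential time hypothesis (ETH), the dependence of our exponent on $\delta$ has the right form (Theorem 3).

Section II fixes the setting. Sections III, IV and V contain these three results. Section VI works out an example and Section VII concludes. Proofs are in the Appendix.

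**Notation:** We write $[N]=\{1,\dots,N\}$ and $d_{i:j}=(d_i,\dots,d_j)$. The unit ball of the $\infty$-norm, in any dimension, is $\mathbb B$. The support function of $X$ is $h_X(\mu)=\sup_{x\in X}\mu\cdot x$, with $h_\emptyset=-\infty$, and a minimum over the empty set is $+\infty$. Sums of sets are Minkowski sums, and $S^{-\varepsilon}=\{s: s+\varepsilon\mathbb B\subseteq S\}$. A *lifted polytope* is the projection of an explicitly given polytope. For words over $[N]$, we write $\varnothing$ for the empty word, $|\beta|$ for the length, and juxtaposition for concatenation.

## II. Preliminaries

We consider
$$\Sigma:\quad x(t+1)=Ax(t)+Bu(t)+Ed(t),\qquad d(t)\in D,$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and the constraint $(x,u)\in S$. The sets $S$ and $D\ne\emptyset$ are compact and convex. For $p\ge1$, the augmented system $\Sigma_p$ has state $(x,d_{1:p})$, where $d_1$ is the current disturbance.

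**Definition 1.** A set $C\subseteq\mathbb R^n\times D^p$ is a *controlled invariant set* of $\Sigma_p$ within $S$ if every $(x,d_{1:p})\in C$ admits $u$ with $(x,u)\in S$ and
$$(Ax+Bu+Ed_1,\ d_{2:p},\ d)\in C\quad\text{for all } d\in D.$$
The union of all such sets is $C_{max,p}(S)$.

We use three elementary facts.

- **(F1)** If $C$ is controlled invariant for $\Sigma_p$, then so is $C\times D^{p'-p}$ for $\Sigma_{p'}$, $p'>p$ [1, Theorem 1].
- **(F2)** The augmented states that a safe controller can visit form a controlled invariant set, even if the controller has memory.
- **(F3)** If $C$ is controlled invariant for a disturbance set $D_0$ with $\operatorname{conv}D_0=D$, then $\operatorname{conv}C$ is controlled invariant for $D$. This follows by averaging inputs, and then averaging the new disturbance.

It is convenient to eliminate the input. Let $G(S)=\{(x,Ax+Bu):(x,u)\in S\}$. For any compact convex $G\subseteq\mathbb R^{2n}$, write $x\to_d x'$ if $(x,x'-Ed)\in G$. For a sequence $w$ of disturbances, write $x\to_w x'$ if a chain of such steps leads from $x$ to $x'$.

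We call $C\subseteq\mathbb R^n\times D^p$ *$G$-invariant* if every $(x,d_{1:p})\in C$ admits $x'$ with $x\to_{d_1}x'$ and $(x',d_{2:p},d)\in C$ for all $d\in D$. For $G=G(S)$ this is Definition 1.

The algorithmic results need the following assumption.

**Assumption 1.** The matrices are rational, and $S$ and $D$ are rational polytopes given by inequalities. A rational gain $F$ and a rational polytope $\Omega\ni0$ with $(A+BF)\Omega+\mathbb B\subseteq\Omega$ are given.

Such $F$ and $\Omega$ exist whenever $(A,B)$ is stabilizable [13]. Let the integer $\kappa\ge1$ bound $\|(e,Fe)\|_\infty$ on $\Omega$. Let the integer $R\ge1$ satisfy $G(S)\subseteq R\mathbb B$ and $ED\subseteq R\mathbb B$. For a preview time $p$ and a rational margin $\varepsilon\in(0,1]$, the *size* of an instance is
$$L=(\text{bit length of the data})+p+\kappa R/\varepsilon .$$

## III. Analytical Results

Fix positive integers $k$ and $q$, and a compact convex $G$. A *block* is an element of $D^q$. In the block game the controller knows $k$ blocks $w=(w_1,\dots,w_k)$, learns one further block $a$, and then chooses its inputs for the duration of $w_1$.

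**Definition 2.** A family of sets $K(w)\subseteq\mathbb R^n$, $w\in(D^q)^k$, is *block invariant* if for every $w$, every $x\in K(w)$ and every block $a$, there is $x'\in K(w_2,\dots,w_k,a)$ with $x\to_{w_1}x'$. The union of all block invariant families is $K_{max}$.

The family $K_{max}$ is itself block invariant. It lies between two ordinary preview problems.

**Lemma 1.** Let $G=G(S)$ and $p\le kq$. For all $d_{1:(k+1)q}\in D^{(k+1)q}$,
$$(x,d_{1:p})\in C_{max,p}(S)\ \Rightarrow\ x\in K_{max}(d_{1:kq})\ \Rightarrow\ (x,d_{1:(k+1)q})\in C_{max,(k+1)q}(S).$$

The argument $w$ still has $kq$ entries, so no dimension has been saved yet. The saving comes from Helly's theorem: if compact convex subsets of $\mathbb R^n$ have empty intersection, then some $n+1$ of them do. Hence only $n+1$ possible futures matter at the end of each block, however long the block is.

Put
$$N=n+1,\qquad \nu=nN^{k-1},$$
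and identify $\mathbb R^\nu$ with the tuples $z=(z_\alpha)_{\alpha\in[N]^{k-1}}$ of states. A *plan* from $x$ along $w$ is a collection of states $x_\beta$, $|\beta|\le k-1$, such that
$$x\to_{w_1}x_\varnothing,\qquad x_\beta\to_{w_{|\beta|+2}}x_{\beta j}\quad(|\beta|\le k-2,\ j\in[N]).$$
Let $Z_w(x)\subseteq\mathbb R^\nu$ be the set of leaf tuples $(x_\alpha)_{\alpha\in[N]^{k-1}}$ of all plans. It is compact and convex. For $k=1$ it is the set of states reachable from $x$ along $w$.

Plans resemble the scenario trees of min-max predictive control [11]. Here, however, all branches see the same disturbances, and branching occurs only between blocks.

For a closed convex $T\subseteq\mathbb R^\nu$, and for a nonempty family $\mathcal F$ of such sets, define
$$K_T(w)=\{x: Z_w(x)\cap T\neq\emptyset\},\qquad K_{\mathcal F}(w)=\bigcap_{T\in\mathcal F}K_T(w).$$
These sets are compact and convex. Note that each $T\in\mathcal F$ may be reached by a different plan.

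We next identify terminal sets that cost nothing to impose. A *tree of blocks* is a collection $\mathbf a=(a_\beta)_{|\beta|\le k-1}$ of blocks. For $\alpha\in[N]^{k-1}$, let $\mathbf a[\alpha]=(a_\varnothing,a_{\alpha_1},a_{\alpha_1\alpha_2},\dots,a_\alpha)$ be the $k$ blocks on the path to $\alpha$.

**Definition 3.** A closed convex set $T\subseteq\mathbb R^\nu$ is *necessary* if it contains $\prod_\alpha K_{max}(\mathbf a[\alpha])$ for some tree of blocks $\mathbf a$.

A word of length $k$ can be read as $\beta j$ or as $i\alpha$, with $i,j\in[N]$. For a block $a$ and closed convex sets $T_1,\dots,T_N$, let $Y_a(T_1,\dots,T_N)$ be the set of $z\in\mathbb R^\nu$ for which there are states $(z'_\gamma)_{\gamma\in[N]^k}$ with
$$z_\beta\to_a z'_{\beta j}\ \text{ for all }\beta,j,\qquad (z'_{i\alpha})_{\alpha}\in T_i\ \text{ for all } i. \tag{1}$$
This set is also compact and convex.

**Lemma 2.** (a) If $T$ is necessary, then $K_{max}(w)\subseteq K_T(w)$ for all $w$.

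(b) If $T_1,\dots,T_N$ are necessary, then so is every closed convex set that contains $Y_a(T_1,\dots,T_N)$ for some block $a$.

**Lemma 3.** If $K_{\mathcal F}$ is not block invariant, then there are $w$, $x\in K_{\mathcal F}(w)$, a block $a$ and $T_1,\dots,T_N\in\mathcal F$ such that $Z_w(x)\cap Y_a(T_1,\dots,T_N)=\emptyset$.

The two lemmas give an exact description of the block game.

**Theorem 1.** Let $G$ and $D$ be compact and convex. Define, on $\mathbb R^\nu$,
$$V^*(\mu)=\inf_{\mathbf a}\sum_{\alpha\in[N]^{k-1}} h_{K_{max}(\mathbf a[\alpha])}(\mu_\alpha).$$
Then, for all $w$,
$$K_{max}(w)=\Big\{x:\ \min_{z\in Z_w(x)}\mu\cdot z\le V^*(\mu)\ \text{ for all }\mu\ne0\Big\}.$$

The dimension $\nu$ does not depend on $q$. For $k=1$ it equals $n$, and the theorem says that $x\in K_{max}(w)$ exactly when each half-space $\{\mu\cdot z\le V^*(\mu)\}$ can be reached safely along $w$. The function $V^*$ need not be convex, and these half-spaces may have no common point. Section VI shows that this occurs in a scalar system.

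## IV. Computing Controlled Invariant Sets in Polynomial Time

**Theorem 2.** Under Assumption 1, let $p\ge1$, let $\varepsilon,\delta\in(0,1]$ be rational, and put $p'=\lceil(1+\delta)p\rceil$. One can compute a lifted polytope $C$ that is a controlled invariant set of $\Sigma_{p'}$ within $S$ and satisfies
$$C_{max,p}(S^{-\varepsilon})\times D^{p'-p}\ \subseteq\ C\ \subseteq\ C_{max,p'}(S). \tag{2}$$
The running time and the size of the description are at most
$$f(n,\delta)\,L^{O\left(n(n+1)^{\lceil4/\delta\rceil}\right)}$$
for a computable function $f$. One linear program of this size decides membership in $C$ and, for a point of $C$, returns a safe input that keeps the augmented state in $C$.

The set $C$ is exactly invariant and respects the original constraints. The margin enters only through the set with which it is compared.

We now describe the algorithm. Dividing $S$, $D$ and $\varepsilon$ by $R$, we may assume that $R=1$. If $S^{-\varepsilon}$ is empty, we return the empty set. Otherwise put
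$$q=\max\{1,\lfloor\delta p/2\rfloor\},\qquad k=\lceil p/q\rceil,\qquad G=G(S^{-\varepsilon}),\qquad \eta=\frac{\varepsilon}{2\kappa}.$$

The algorithm applies Lemma 2(b) repeatedly. It cannot enumerate the blocks $a$, so it searches over the Lagrange multipliers of (1) instead. Given the multipliers, each entry of the worst block can be chosen separately, and the search becomes a shortest path problem.

A multiplier is a tuple $\lambda=(\lambda^\gamma)_{\gamma\in[N]^k}$ of vectors in $\mathbb R^n$. Define $\hat\lambda,\lambda^{[i]}\in\mathbb R^\nu$ and a stage cost by
$$\hat\lambda_\beta=\sum_{j}\lambda^{\beta j},\qquad \lambda^{[i]}=(\lambda^{i\alpha})_\alpha,\qquad c(\lambda,\lambda')=\sum_\gamma h_G(\lambda^\gamma,-\lambda'^\gamma)-h_{ED}\Big(\sum_\gamma\lambda'^\gamma\Big).$$
Let $M=\lceil3(q+1)\nu N/\eta\rceil$. Let $\Gamma$ be the set of integer multipliers with entries in $[-M,M]$, and let $\Gamma_0=\mathbb Z^\nu\cap NM\mathbb B$. The algorithm maintains a function $V:\Gamma_0\to\mathbb Z$ and the sets
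$$T_\mu=\{z\in3\mathbb B:\ \mu\cdot z\le V(\mu)\}.$$

**Algorithm 1.** Start with $V(\mu)=3\|\mu\|_1$.

1. If some $T_\mu$ is empty, return the empty set.
2. For $\lambda\in\Gamma$ and $t=q,\dots,1$, compute
$$J_q(\lambda)=\sum_{i\in[N]}\min_{\mu\in\Gamma_0}h_{T_\mu}(\lambda^{[i]}),\qquad J_{t-1}(\lambda)=\min_{\lambda'\in\Gamma}\big[c(\lambda,\lambda')+J_t(\lambda')\big].$$
3. For each $\lambda\in\Gamma$, replace $V(\hat\lambda)$ by $\min\{V(\hat\lambda),\lceil J_0(\lambda)\rceil\}$.
4. If $V$ changed, go to step 1. Otherwise return $\mathcal F=\{T_\mu:\mu\in\Gamma_0\}$.

We will show that the resulting family $K_{\mathcal F}$ is block invariant when plans are formed with the slightly larger set $G+\eta\mathbb B$. The standard tube construction [12] then removes this enlargement.

**Lemma 4.** Let $S'+2\kappa\eta\mathbb B\subseteq S$, and let $\bar C$ be $(G(S')+\eta\mathbb B)$-invariant. Put $\Omega_\eta=2\eta(A+BF)\Omega+\eta\mathbb B$. Then $\bar C+(\Omega_\eta\times\{0\})$ contains $\bar C$ and is a controlled invariant set within $S$.

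**Remark 1.** Suppose that $C_{max,p}(S^{-\varepsilon_0})\neq\emptyset$ for some $\varepsilon_0\ge\varepsilon$, and put $\theta=\varepsilon/\varepsilon_0$. Averaging inputs gives
$$(1-\theta)C_{max,p}(S)+\theta\, C_{max,p}(S^{-\varepsilon_0})\subseteq C_{max,p}(S^{-\varepsilon}).$$
A nonempty invariant set has a point above every $d_{1:p}$, since any $p$ disturbances can be fed to it. Hence every $(x,d_{1:p})\in C_{max,p}(S)$ admits $x'$ with $\|x'-x\|_\infty\le2R\theta$ and $\{(x',d_{1:p})\}\times D^{p'-p}\subseteq C$. The approximation is therefore uniform over all previews.

Theorem 2 also addresses the problem, raised in [1], of selecting the preview time.

**Corollary 1.** Under Assumption 1, fix $n$ and $\delta\in(0,1]$. Let $p^*\in\{1,2,\dots,\infty\}$ be the least $p$ with $C_{max,p}(S^{-\varepsilon})\ne\emptyset$. In time polynomial in the bit length and in $\kappa R/\varepsilon$, one can either

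(a) find $p'\le\lceil(1+\delta)p^*\rceil$ and a nonempty controlled invariant set of $\Sigma_{p'}$ within $S$, or

(b) certify that $C_{max,p}(S^{-2\varepsilon})=\emptyset$ for every $p$.

## V. Systems in Brunovsky Canonical Form with Polytopic Safe Sets

One might suspect that the extra preview in Theorem 2 is an artifact of the blocks. To show that it is not, we consider
$$x(t+1)=u(t)+d(t),\qquad x,u,d\in\mathbb R^9. \tag{3}$$
This system is in multi-input Brunovsky canonical form, and it satisfies Assumption 1 with $F=0$, $\Omega=\mathbb B$ and $\kappa=1$. With a hyperbox safe set on the state, its maximal controlled invariant sets have a closed form [1]. We allow a general polytope of state-input pairs.

Let $\mathrm{GAP}(\delta)$ be the following problem. Given $S$, $D$, $p$ and $\varepsilon$ for system (3), distinguish the case
$$C_{max,p}(S^{-\varepsilon})\ne\emptyset\qquad\text{from the case}\qquad C_{max,\lceil(1+\delta)p\rceil}(S)=\emptyset .$$
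The input size is $L$, so $p$ and $R/\varepsilon$ are counted in unary. Any algorithm that outputs a lifted polytope satisfying (2) solves this problem. In particular, Theorem 2 solves it in time $f(\delta)L^{2^{O(1/\delta)}}$ for $\delta\in(0,1]$.

**Theorem 3.** (a) $\mathrm{GAP}(0)$ is NP-hard. It remains NP-hard with $\delta=1/(3\log_2p)$, $p\ge2$.

(b) Under ETH, no algorithm solves $\mathrm{GAP}(\delta)$ for all rational $\delta\in(0,1]$ in time $f(\delta)L^{2^{o(1/\delta)}}$ with $f$ computable.

In the reduction, the preview displays a truth assignment. The environment then selects one of $2^r$ conditions through $r$ binary choices, and reveals them gradually. The controller survives if it can place a bet on a violated condition. It would also survive if it saw each choice before it had to bet. Spreading the choices over the preview window rules this out unless the extra preview is of order $p/r$.

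## VI. Illustrative Example

Consider the scalar system of [1, Example 2]:
$$x(t+1)=Ax(t)+u(t)+d(t),\qquad |x|\le\bar x,\quad |u|\le\bar u,\quad |d|\le\bar d,$$
with $A>1$ and $\bar x\ge(\bar u+\bar d)/(A-1)$. Assume $\bar u<\bar d\le A^{q-1}\bar u$, and put
$$\xi=A^qx+\sum_{i=1}^qA^{q-i}d_i,\qquad b=\frac{A^q-1}{A-1},\qquad v=\frac{\bar u-\bar d}{A-1}<0 .$$
The closed form in [1] says that $(x,d_{1:q})\in C_{max,q}$ exactly when $|\xi|\le b\bar u+v$.

We compute $V^*$ for $k=1$. Every state reachable in $q$ steps lies in $[\xi-b\bar u,\ \xi+b\bar u]$. Apply Theorem 1 to the block with all entries $\bar d$ and to the supremum of its set $K_{max}$, which is at least $V^*(1)$. This gives $A^qV^*(1)+b(\bar d-\bar u)\le V^*(1)$, that is, $V^*(1)\le v$. Lemma 1 and the closed form give $V^*(1)\ge v$. By symmetry,
$$V^*(1)=V^*(-1)=v .$$

The terminal conditions are therefore $x(q)\le v$ and $x(q)\ge -v$. Together they describe an interval of negative length. Imposed separately, they require $|\xi|\le b\bar u+v$, which is the exact closed form.

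No ordinary terminal set can do this. Suppose that from every point of a bounded nonempty set $X$, and for every block, the controller could return to $X$. The same computation would give $\sup X\le v<0<-v\le\inf X$, which is impossible.

## VII. Conclusion

For stabilizable linear systems of fixed dimension with polytopic constraints, a long preview is not in itself a computational obstacle. Any fixed fraction of extra preview, together with an inverse polynomial margin, permits a polynomial-time construction of controlled invariant sets. Without the extra preview the problem is NP-hard. Extra preview thus has a computational value, in addition to its value as information.

The degree of our polynomial is large even for small $n$, and we do not claim that Algorithm 1 is practical as stated. We also assume that the whole disturbance is previewed exactly. Adaptive generation of the terminal inequalities, and disturbances with an unpreviewed component, are left open.

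## Appendix

### Proof of Lemma 1

The family $K(d_{1:kq})=\{x:(x,d_{1:p})\in C_{max,p}(S)\}$ is block invariant. Indeed, $q$ steps of a safe controller with preview $p$, and the preview that it holds afterwards, involve only $d_{1:q+p}$, and $q+p\le(k+1)q$. This proves the first implication.

For the second, take any $G$ and any block invariant family $K$. For $r\in[q]$, put
$$C_r=\{(x,d_{1:(k+1)q}):\ x\to_{d_{1:r}}x'\text{ for some }x'\in K(d_{r+1:r+kq})\}. \tag{4}$$
For $r\ge2$, the first step of the chain in (4) leads from $C_r$ into $C_{r-1}$, whatever the new disturbance is. For $r=1$, it leads to a state in $K(d_{2:kq+1})$, and block invariance puts the new augmented state in $C_q$.

Hence $\bigcup_rC_r$ is $G$-invariant. By convexity of $G$ and $D$, so is the average $\frac1q\sum_rC_r$, which we use later. Finally, $x\in K(d_{1:kq})$ implies $(x,d_{1:(k+1)q})\in C_q$. ∎

### Proof of Lemma 2

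(a) Let $\mathbf a$ witness that $T$ is necessary, and let $x\in K_{max}(w)$. Block invariance with the new block $a_\varnothing$ gives $x_\varnothing\in K_{max}(w_2,\dots,w_k,a_\varnothing)$. Inductively, obtain $x_{\beta j}$ from $x_\beta$ by block invariance with the new block $a_{\beta j}$. This is a plan along $w$ with $x_\alpha\in K_{max}(\mathbf a[\alpha])$ at every leaf. Its leaf tuple therefore lies in $T$.

(b) Let $\mathbf a^i$ witness that $T_i$ is necessary. Set $a_\varnothing=a$ and $a_{i\beta}=a^i_\beta$. This defines blocks for all words of length at most $k$. Let $\mathbf a$ consist of those of length at most $k-1$.

Take $z\in\prod_\beta K_{max}(\mathbf a[\beta])$. Each $\mathbf a[\beta]$ begins with $a$. For $\gamma=\beta j$, block invariance with the new block $a_\gamma$ gives
$$z_\beta\to_a z'_\gamma\in K_{max}(a_{\gamma_1},a_{\gamma_1\gamma_2},\dots,a_\gamma).$$
If we write $\gamma=i\alpha$, the last set is $K_{max}(\mathbf a^i[\alpha])$. Thus $(z'_{i\alpha})_\alpha\in T_i$ for every $i$, and $z\in Y_a(T_1,\dots,T_N)$. ∎

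### Proof of Lemma 3

There are $w$, $x\in K_{\mathcal F}(w)$ and $a$ such that $X=\{x':x\to_{w_1}x'\}$ misses $K_{\mathcal F}(w')$, where $w'=(w_2,\dots,w_k,a)$. The sets $X\cap K_T(w')$, $T\in\mathcal F$, are compact convex subsets of $\mathbb R^n$ with empty intersection. By Helly's theorem there are $T_1,\dots,T_N\in\mathcal F$, possibly with repetitions, such that
$$X\cap\bigcap_iK_{T_i}(w')=\emptyset. \tag{5}$$

Suppose that a plan $(x_\beta)$ from $x$ along $w$ has its leaf tuple in $Y_a(T_1,\dots,T_N)$. Extend it by the states $x_\gamma=z'_\gamma$ of (1). For each $i$, the states $(x_{i\beta})_{|\beta|\le k-1}$ form a plan from $x_\varnothing$ along $w'$ with leaf tuple in $T_i$. So $x_\varnothing$ belongs to the set in (5), a contradiction. ∎

### Proof of Theorem 1

Let $\mathcal F$ be the family of all necessary half-spaces $\{\mu\cdot z\le v\}$ with $\mu\ne0$. The sets $K_{max}(w)$ are bounded, so $V^*<\infty$. Such a half-space is necessary if $v>V^*(\mu)$, and is not necessary if $v<V^*(\mu)$. Since $Z_w(x)$ is compact, the right-hand side in the theorem equals $K_{\mathcal F}(w)$. By Lemma 2(a), it contains $K_{max}(w)$.

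It remains to show that $K_{\mathcal F}$ is block invariant. Otherwise Lemma 3 gives $x\in K_{\mathcal F}(w)$ and disjoint compact convex sets $Z_w(x)$ and $Y_a(T_1,\dots,T_N)$. Some closed half-space contains the second set and misses the first. It belongs to $\mathcal F$ by Lemma 2(b), which contradicts $x\in K_{\mathcal F}(w)$. ∎

### Proof of Lemma 4

Put $A_F=A+BF$. We have $0\in\Omega_\eta$, which gives the inclusion. Let the actual state be $x+e$, where $(x,d_{1:p})\in\bar C$ and $e\in\Omega_\eta$. Let $x'$ be the successor supplied by invariance of $\bar C$. Then
$$x=\tilde x+e_1,\qquad x'-Ed_1=A\tilde x+B\tilde u+e_2,$$
with $(\tilde x,\tilde u)\in S'$ and $e_1,e_2\in\eta\mathbb B$. Moreover, $e+e_1\in2\eta(A_F\Omega+\mathbb B)\subseteq2\eta\Omega$.

Apply $u=\tilde u+F(e+e_1)$. Then $(x+e,u)\in(\tilde x,\tilde u)+2\kappa\eta\mathbb B\subseteq S$. The next state is $x'-e_2+A_F(e+e_1)$, which lies in $x'+\Omega_\eta$. ∎

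### Proof of Theorem 2

The choice of $q$ and $k$ gives
$$p\le kq,\qquad (k+1)q\le p+2q-1\le p',\qquad k\le\lceil4/\delta\rceil ,$$
where the last bound uses $q\ge\delta p/4$. After scaling, $G\subseteq\mathbb B$, $ED\subseteq\mathbb B$ and $\eta\le1$. A superscript $\eta$ marks objects formed with $G+\eta\mathbb B$ in place of $G$.

For a block $a=(d_1,\dots,d_q)$, the chains in (1) consist of pairs $(x_t^\gamma,y_t^\gamma)\in G$, $t\in[q]$, for which the residuals
$$r_0^{\beta j}=x_1^{\beta j}-z_\beta,\qquad r_t^\gamma=x^\gamma_{t+1}-y_t^\gamma-Ed_t\quad(t\in[q])$$
vanish. Here $x_{q+1}^\gamma=z'_\gamma$. For multipliers $\lambda_0,\dots,\lambda_q$ we have the identity
$$\sum_{t=0}^q\lambda_t\cdot r_t=-\hat\lambda_0\cdot z+\sum_{t=1}^q\sum_\gamma\big(\lambda_{t-1}^\gamma\cdot x_t^\gamma-\lambda_t^\gamma\cdot y_t^\gamma-\lambda_t^\gamma\cdot Ed_t\big)+\sum_i\lambda_q^{[i]}\cdot(z'_{i\alpha})_\alpha. \tag{6}$$

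*Step 1: every $T_\mu$ is necessary for $G$ at all times.* Initially $T_\mu=3\mathbb B$, and $K_{max}(w)\subseteq\mathbb B$ for all $w$.

Consider an update from $\lambda_0\in\Gamma$. Let $\lambda_1,\dots,\lambda_q$ and $\mu_1,\dots,\mu_N$ attain the minima that define $J_0(\lambda_0)$. Choose $d_t\in D$ to maximize $\sum_\gamma\lambda_t^\gamma\cdot Ed_t$, and let $a=(d_1,\dots,d_q)$. For $z\in Y_a(T_{\mu_1},\dots,T_{\mu_N})$, the left side of (6) can be made zero. Bounding the terms on the right by support functions gives $\hat\lambda_0\cdot z\le J_0(\lambda_0)$. Also $z\in\mathbb B$. By Lemma 2(b), the updated set is necessary.

If the algorithm stops in step 1, Lemma 2(a) shows that $K_{max}$ is empty. Then $C_{max,p}(S^{-\varepsilon})$ is empty by Lemma 1, and the empty output is correct. Otherwise, Lemma 2(a) gives
$$K_{max}(w)\subseteq K_{\mathcal F}(w)\subseteq K^\eta_{\mathcal F}(w)\quad\text{for all } w. \tag{7}$$

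*Step 2: the returned family $K^\eta_{\mathcal F}$ is block invariant for $G+\eta\mathbb B$.* Suppose not. Lemma 3, applied to $G+\eta\mathbb B$, gives $x\in K^\eta_{\mathcal F}(w)$, a block $a$ and $T_1,\dots,T_N\in\mathcal F$ such that $Z=Z^\eta_w(x)$ misses $Y^\eta_a(T_1,\dots,T_N)$. Note that $\emptyset\ne Z\subseteq3\mathbb B$.

Let $z$ range over $Z$, each $(x_t^\gamma,y_t^\gamma)$ over $G+\eta\mathbb B$, and each $(z'_{i\alpha})_\alpha$ over $T_i$, all independently. The residual vectors fill a nonempty compact convex set that does not contain zero. Hence there is a nonzero $\boldsymbol\lambda=(\lambda_0,\dots,\lambda_q)$ for which the maximum of (6) is negative. Scale it so that $\|\boldsymbol\lambda\|_\infty=M$, and define
$$\Psi(\boldsymbol\lambda)=h_Z(-\hat\lambda_0)+\sum_{t=1}^qc(\lambda_{t-1},\lambda_t)+\sum_ih_{T_i}(\lambda_q^{[i]}).$$
We have $h_{G+\eta\mathbb B}=h_G+\eta\|\cdot\|_1$ and $\sum_\gamma\lambda_t^\gamma\cdot Ed_t\le h_{ED}(\sum_\gamma\lambda_t^\gamma)$. So the maximum of (6) is at least $\Psi(\boldsymbol\lambda)+\eta M$. Thus $\Psi(\boldsymbol\lambda)<-\eta M$.

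The function $\Psi$ is $5$-Lipschitz in each of its $(q+1)\nu N\ge4$ coordinates, because $G,ED\subseteq\mathbb B$ and $Z,T_i\subseteq3\mathbb B$. Round each coordinate to a nearest integer. The result $\boldsymbol\lambda'$ is a path in $\Gamma$, and
$$\Psi(\boldsymbol\lambda')<-\eta M+\tfrac52(q+1)\nu N\le-\tfrac12(q+1)\nu N\le-2 .$$

Put $\mu=\hat\lambda'_0$. The last pass of the algorithm left $V$ unchanged, so
$$V(\mu)\le\lceil J_0(\lambda_0')\rceil\le\Psi(\boldsymbol\lambda')-h_Z(-\mu)+1<\min_{z\in Z}\mu\cdot z .$$
Therefore $Z\cap T_\mu=\emptyset$, which contradicts $x\in K^\eta_{\mathcal F}(w)$.

*Step 3: the output.* Form the sets $C_r$ in (4) from $K^\eta_{\mathcal F}$ and $G+\eta\mathbb B$. Their average $\bar C=\frac1q\sum_rC_r$ is $(G+\eta\mathbb B)$-invariant, as shown in the proof of Lemma 1.

Each $C_r$ contains $C_{max,p}(S^{-\varepsilon})\times D^{(k+1)q-p}$. To see this, run a safe controller with preview $p$ for $r$ steps, and use Lemma 1 and (7). Hence $\bar C$ contains this set too. Lemma 4 with $S'=S^{-\varepsilon}$, followed by (F1), yields a controlled invariant set $C$ satisfying (2).

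To describe $C_r$, introduce one initial chain and one plan for each $\mu\in\Gamma_0$. All constraints are linear jointly in the states, the inputs and the disturbances. So $C$ is a lifted polytope, described by $O(|\Gamma_0|N^kq^2)$ copies of the one-step constraints together with the terminal constraints. A feasible point of this description contains the first step of each chain. The average of these steps, inserted in the formula for $u$ in the proof of Lemma 4, gives the required input.

*Step 4: the running time.* The integer $V(\mu)$ starts at $3\|\mu\|_1$, and the algorithm stops once it falls below $-3\|\mu\|_1$. Every pass but the last decreases some $V(\mu)$. There are thus $O(|\Gamma_0|\nu NM)$ passes.

Each pass takes $O(q|\Gamma|^2)$ arithmetic operations and $O(N^k|\Gamma|^2+N|\Gamma||\Gamma_0|)$ linear programs. Every value $J_t(\lambda)$ is a signed sum of $O(qN^k)$ optimal values of these programs, so its bit length is polynomial. Finally,
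$$|\Gamma|,|\Gamma_0|\le(2NM+1)^{nN^k},\qquad M=O(nN^k\,p\,\kappa R/\varepsilon)$$
in the original units. The stated bound follows. ∎

### Proof of Corollary 1

Apply Theorem 2 for $p=1,\dots,W$, where $W=\lceil6\kappa R/\varepsilon\rceil$. If some output is nonempty, the first such output satisfies (a). Otherwise $C_{max,W}(S^{-\varepsilon})=\emptyset$. We show that this implies (b), using the averaging device of [14].

Scale so that $R=1$, and put $\eta=\varepsilon/(2\kappa)\ge3/W$ and $G=G(S^{-2\varepsilon})$. Suppose that $C_{max,p}(S^{-2\varepsilon})\ne\emptyset$ for some $p$. Then every word in $D^W$ admits a chain in $G$: feed the word to a safe controller and discard the first $p$ steps. Fix one chain for each word.

Given a bi-infinite disturbance sequence, let $(x_t^s,y_t^s)\in G$, $s\le t<s+W$, be the chain for $d(s),\dots,d(s+W-1)$. Let $(\bar x_t,\bar y_t)\in G$ be the average of $(x^s_t,y^s_t)$ over $t-W<s\le t$. It depends only on disturbances up to time $t+W-1$, and
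$$\bar x_{t+1}-\bar y_t-Ed(t)=\frac{x_{t+1}^{t+1}-y_t^{t-W+1}-Ed(t)}{W}\in\eta\mathbb B .$$
Put $x(t+1)=\bar y_t+Ed(t)$. Then $(x(t),\bar y_t)\in G+\eta\mathbb B$. The resulting augmented states, taken over all sequences, form a nonempty $(G+\eta\mathbb B)$-invariant set for preview time $W$. Lemma 4 gives $C_{max,W}(S^{-\varepsilon})\ne\emptyset$, a contradiction. ∎

### Proof of Theorem 3

We start from a Boolean formula
$$\Phi=\bigwedge_{j=0}^{2^r-1}\ \bigvee_{s=1}^{b}\Theta_{j,s},\qquad r\ge1,$$
where each $\Theta_{j,s}$ is a conjunction of literals in distinct variables from $\sigma_1,\dots,\sigma_v$. In this proof, "polynomial" means bounded by a universal polynomial in $2^r$, $b$ and $v$. Put
$$\Delta=v+1,\qquad p=r\Delta+v,\qquad T=r\Delta+p+1 .$$
We construct, in polynomial time, an instance of polynomial size such that
$$\Phi\text{ satisfiable}\Rightarrow C_{max,p+v}(S)=\emptyset,\qquad \Phi\text{ unsatisfiable}\Rightarrow C_{max,p}(S^{-\varepsilon})\ne\emptyset. \tag{8}$$

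**Construction.** Let $\pi_{j,s,l}(\sigma)$ equal $1-\sigma$ if the literal $\sigma_l$ occurs in $\Theta_{j,s}$, equal $\sigma$ if its negation occurs, and equal $0$ otherwise. Then $\sum_l\pi_{j,s,l}(\sigma_l)$ is zero if $\Theta_{j,s}$ is true, and is at least one otherwise.

Let $\mathcal Q$ be the five-dimensional space of polynomials spanned by $1,j,j^2,s,s^2$. We evaluate them on the *cells* $(j,s)\in\{0,\dots,2^r-1\}\times[b]$. For $0\le i\le r$, let $\mathcal I_i$ be the partition of $\{0,\dots,2^r-1\}$ into $2^i$ intervals of equal length. Write $I_0$ for the whole range, $\bar I$ for the midpoint of $I$, and $\langle\varphi\rangle_{I,s}$ for the average of $\varphi(j,s)$ over $j\in I$. For $I\in\mathcal I_i$, the average of $(j-\theta)^2$ is $(\bar I-\theta)^2+\operatorname{var}_i$, where $\operatorname{var}_i\le4^r$ depends only on the level $i$.

The state is $x=(\varphi,\sigma,P)$ and the input is $u=(\psi,\sigma',Q)$. Here $\varphi,\psi\in\mathcal Q$, the coordinates $\sigma,\sigma'$ are real, and $P,Q$ are univariate polynomials of degree at most two. In terms of coefficients, both $x$ and $u$ lie in $\mathbb R^9$.

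There are *modes* $\tau\in\{0,\dots,T-1\}$, and $\tau^+=\tau+1\bmod T$. The *move* $\chi$ in mode $\tau$ is $-\psi$ if $\tau=0$, is $\varphi$ if $\tau=T-1$, and is $\varphi-\psi$ otherwise. The *charge* in mode $\tau$ is
$$f_\tau(x,u)=\begin{cases}2^{-r}+\max_s\langle\chi\rangle_{I_0,s},&\tau=0,\\[2pt] \max_{I\in\mathcal I_i,\,s}\langle\chi\rangle_{I,s},&\tau=i\Delta,\ i\in[r],\\[2pt] \max_{j,s}\,[\chi(j,s)-\pi_{j,s,l}(\sigma)],&\tau=r\Delta+l,\ l\in[v],\\[2pt] \max_{j,s}\chi(j,s),&\text{otherwise.}\end{cases}$$

The positive polynomial constants $\rho$, $\Lambda$ and $R_0$ are chosen below. They depend only on $r$, $b$ and $v$. Let $S_\zeta$ be the polytope defined by
$$|\sigma'|\le\zeta,\qquad \|(x,u)\|_\infty\le R_0+\zeta,\qquad f_\tau(x,u)+P(\tau)-Q(\tau^+)\le\zeta\ \text{ for all }\tau. \tag{9}$$
We take $S=S_\zeta$ with $\zeta=2^{-r}/(4T)$. There are polynomially many linear inequalities, with polynomial coefficients. Hence $S_0\subseteq S^{-\varepsilon}$ for some $\varepsilon$ with $1/\varepsilon$ polynomial.

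A *letter of type $\tau$* is a disturbance $(g,\sigma,-\Lambda(\cdot-\tau^+)^2)$, where $(g,\sigma)$ is chosen as follows.

- For $\tau=r\Delta+l-1$ with $l\in[v]$: $g=0$, and $\sigma=\sigma_l$ is either $0$ or $1$.
- For $\tau=i\Delta+p-1$ with $1\le i<r$: $\sigma=0$, and $g=g_i=-\rho[(j-\bar I_i)^2-\operatorname{var}_i]$ for any $I_i\in\mathcal I_i$.
- For $\tau=r\Delta+p-1=T-2$: $\sigma=0$, and $g=g_r=-\rho\,\mathrm{dist}$, where $\mathrm{dist}=(j-j^*)^2+(s-s^*)^2$ for any cell $(j^*,s^*)$.
- For all other types: $g=0$ and $\sigma=0$.

Let $D$ be the convex hull of the polynomially many letters. Its inequalities can be computed in polynomial time, because the dimension is fixed.

For $1\le i<r$, the average $\langle g_i\rangle_{I,s}$ is zero for $I=I_i$, and is at most $-\rho$ for every other $I\in\mathcal I_i$. Likewise $g_r$ is zero at $(j^*,s^*)$ and at most $-\rho$ at every other cell.

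An *episode* is a run of $T$ steps in which the letter at step $\tau$ has type $\tau$, for $\tau\le T-2$. By (3), its moves telescope:
$$\sum_{\tau=0}^{T-1}\chi_\tau=\sum_{i=1}^rg_i. \tag{10}$$

**The satisfiable case.** Suppose that a safe controller with preview $p+v=p+\Delta-1$ exists. After the initially given disturbances, the environment plays letters of types $0,1,\dots,T-1$ cyclically. In each episode it uses a satisfying assignment for $\sigma_1,\dots,\sigma_v$.

The letter containing $g_i$ enters the preview at step $(i-1)\Delta+1$, so it may depend on the moves up to step $(i-1)\Delta$. Put $g_0=0$ and $e_i=\chi_{i\Delta}-g_i$ for $i<r$. For $i\in[r]$, the environment takes $I_i$ to be a half of $I_{i-1}$ that minimizes $\langle e_0+\dots+e_{i-1}\rangle_{I_i,s}$. The minimizer does not depend on $s$, since elements of $\mathcal Q$ have no mixed terms. It writes $I_r=\{j^*\}$ and chooses $s^*$ such that $\Theta_{j^*,s^*}$ is true.

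The average over $I_{i-1}$ is the mean of the averages over its halves. Induction therefore gives
$$\sum_{i<r}\langle e_i\rangle_{I_i,s^*}\ge\sum_{i<r}e_i(j^*,s^*).$$

For $i<r$, the charge at step $i\Delta$ is at least $\langle e_i\rangle_{I_i,s^*}$, with an additional $2^{-r}$ when $i=0$. Every other charge is at least $\chi_\tau(j^*,s^*)-\zeta$. Indeed, at step $r\Delta+l$ the coordinate $\sigma$ is within $\zeta$ of $\sigma_l$, and $\pi_{j^*,s^*,l}(\sigma_l)=0$. By (10), the total charge of the episode is at least
$$2^{-r}+g_r(j^*,s^*)-T\zeta=2^{-r}-T\zeta .$$

When the letter at time $t$ has type $\tau$, (3) and (9) give
$$P_{t+1}(\tau^+)=Q_t(\tau^+)\ge P_t(\tau)+f_\tau-\zeta .$$
Thus $P(0)$ increases by at least $2^{-r}-2T\zeta>0$ in every episode. This contradicts boundedness of $S$, and proves the first half of (8).

**The unsatisfiable case: one episode.** We first give a strategy with preview $p$ and $\sigma'=0$ under which every charge in an episode is nonpositive.

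At step $0$ the controller sees the whole assignment, and picks an index $j^\circ$ whose disjunction is false. Let $\theta_I=-1/|I|$ if $j^\circ\in I$, and $\theta_I=0$ otherwise. At step $i\Delta$ the controller sees $g_i$. The intervals $I_i$ are now arbitrary and need not be nested.

For $i<r$, let $I'$ and $I''$ be the halves of $I_i$. Number the intervals of $\mathcal I_{i+1}$ by consecutive integers $z$, so that $I'$ and $I''$ receive $0$ and $1$. Since $z$ is an affine function of the midpoint, there is a quadratic $y_i(j)$ whose average over interval number $z$ is
$$\theta_{I'}+z(\theta_{I''}-\theta_{I'})+2z(z-1).$$
This expression is nonnegative for $z\notin\{0,1\}$, because $\theta_{I'},\theta_{I''}\in[-1,0]$. Consequently
$$\langle y_i\rangle_{I,s}\ge\theta_I\ \text{ for all } I\in\mathcal I_{i+1},\qquad \langle y_i\rangle_{I_i,s}=\theta_{I_i}. \tag{11}$$
Put also $y_r=\theta_{\{j^*\}}+v\cdot\mathrm{dist}$. All $y_i$ have polynomial coefficients that do not depend on $\rho$. Choose $\rho$ to be at least twice a polynomial bound on $|y_i|$ over the cells.

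The controller chooses $\psi$ so that
$$\chi_0=y_0,\qquad \chi_{i\Delta}=g_i+y_i-y_{i-1}\ \ (i\in[r]),\qquad \chi_{r\Delta+l}=\pi_{j^*,s^*,l}(\sigma_l)-\mathrm{dist}\ \ (l\in[v]).$$
All other moves before step $T-1$ are zero, and $\psi=0$ at step $T-1$. We check the charges.

- At step $0$, the charge is $2^{-r}+\theta_{I_0}=0$.
- At step $i\Delta$ with $1\le i<r$, the average of the move over $I_i$ is $\theta_{I_i}-\langle y_{i-1}\rangle_{I_i,s}\le0$, by (11). The other averages are nonpositive by the choice of $\rho$. The same argument applies at step $r\Delta$, with the cell $(j^*,s^*)$ in place of $I_i$.
- At step $r\Delta+l$, the maximized expression is zero at $(j^*,s^*)$. At every other cell it is at most $1-\mathrm{dist}\le0$.
- Zero moves have zero charge.
- At step $T-1$, (10) shows that the move is the constant $-\theta_{\{j^*\}}-\sum_l\pi_{j^*,s^*,l}(\sigma_l)$. The first term is zero unless $j^*=j^\circ$. In that case it equals one, and the sum is at least one.

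**The unsatisfiable case: arbitrary letters.** By (F2) and (F3), it suffices to keep the system in $S_0$ from one initial state against every sequence of letters.

Start from $x(0)=(0,0,-\Lambda(\cdot)^2)$ and $\tau(0)=0$. For $t\ge1$, let $\tau(t)$ be the successor of the type of $d(t-1)$. Call $t$ a *jump* if $\tau(t)\ne\tau(t-1)^+$. The controller chooses $\sigma'=0$ always, and chooses $\psi$ as follows.

- Whenever $\tau(t)=0$, it starts the episode strategy and follows it until the episode ends or a jump occurs. It reads each previewed letter of an unexpected type as a fixed letter of the expected type. Before the next jump, the states and charges therefore agree with those of a true episode.
- At a jump to a mode other than $0$ or $T-1$, it sets $\psi$ equal to the constant $-r\rho4^r$. It then makes zero moves until the next jump or mode $T-1$.
- In mode $T-1$, it sets $\psi=0$.

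In the second case, the zero moves have nonpositive charges because $\sigma\in\{0,1\}$. So does the final move, because at most $r$ functions $g_i\le\rho4^r$ are added to $\varphi$ on the way. Thus $f_{\tau(t)}(x(t),u(t))\le0$ unless $t$ is a jump.

At least once every $T$ steps, $\psi$ is chosen independently of $\varphi$. Hence the coefficients of $\varphi$ and $\psi$ stay polynomially bounded, independently of $\Lambda$ and $Q$. Fix a polynomial $\Lambda_1$ such that $f_\tau(x(t),u(t))\le\Lambda_1$ for all $\tau$ and $t$, and set
$$Q_t=-\Lambda_1\big(\cdot-\tau(t)^+\big)^2,\qquad \Lambda=\Lambda_1(1+T^2).$$

We verify (9) with $\zeta=0$. For $\tau=\tau(t)$, we have $Q_t(\tau^+)=0$. Moreover, $P_t(\tau)=0$ if $t$ is not a jump, and $P_t(\tau)\le-\Lambda_1$ if it is. For $\tau\ne\tau(t)$, we have $P_t(\tau)\le-\Lambda$ and $-Q_t(\tau^+)\le\Lambda_1T^2$. So the last inequality in (9) holds in every case. All coordinates are polynomially bounded, which fixes $R_0$. This completes the proof of (8).

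**Consequences.** Since $p\le(2r+1)v$, we have $\lceil(1+\delta)p\rceil\le p+v$ whenever $0\le\delta\le1/(2r+1)$. By (8) and (F1), for every such $\delta$ an algorithm for $\mathrm{GAP}(\delta)$ decides whether $\Phi$ is satisfiable.

For (a), a 3-SAT formula has the form of $\Phi$ after some clauses are repeated. Adding unused variables, we may assume $v\ge2^r$. Then $r\le\log_2p$, so $1/(3\log_2p)\le1/(2r+1)$.

For (b), we use the following result [15]: under ETH, the existence of a clique of size $\omega$ in a graph with $n_G$ vertices cannot be decided in time $f(\omega)\,n_G^{o(\omega)}$, for any computable $f$.

Assume that $2\le\omega\le n_G$ and that the graph has an edge. Let the variables encode $\omega$ vertex labels in binary. For each pair of labels, take the disjunction, over all ordered pairs of adjacent vertices, of the conjunction stating that the two labels equal that pair. The resulting formula is satisfiable exactly when a clique of size $\omega$ exists.

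After repetitions, this formula has the form of $\Phi$ with $r=\lceil2\log_2\omega\rceil$, and the instance has size $L=n_G^{O(1)}$. Take $\delta=1/(2r+1)$. An algorithm as in (b) would then decide the clique problem in time $f'(\omega)\,n_G^{2^{o(\log\omega)}}$ with $f'$ computable. Since $2^{o(\log\omega)}=o(\omega)$, this contradicts ETH. ∎
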